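# The Exact Cost of Embedding Monotone Bisubmodular Functions into Submodular Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized monotone directed bisubmodular function $f(A,B)$ is within a factor $2$ of the submodular function $f(A,\emptyset)+f(\emptyset,B)$, which ignores all interaction between the arguments. We prove that, in the worst case over large ground sets, no non-negative submodular function does better. For normalized monotone $k$-submodular functions the optimal factor is exactly $k$. More generally, for normalized monotone functions that are submodular only over many disjoint copies of a fixed independence system, the optimal factor is the fractional covering number of that system.

## 1 Introduction

In many selection problems some choices exclude others, and the objective has no meaning on conflicting choices. For example:

**Exclusive Sensors:** Each of $N$ sites can hold one sensor, of one of $k$ types. The objective $f$ scores the placements that can be built.

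**Shared Sites:** Each site can hold any $t$ of the $k$ types, or any combination from some other fixed list.

Suppose $f$ is monotone and has diminishing returns on the feasible sets. The theory of submodular functions assumes diminishing returns on all sets. To use it, one looks for a non-negative submodular $g$, defined everywhere, with

$$f(S)\le g(S)\le C f(S)\quad\text{for every feasible }S. \tag{1}$$

An $\alpha$-approximate maximizer of $g$, over any family of feasible sets, is then an $\alpha/C$-approximate maximizer of $f$.

Singh, Guillory and Bilmes [16] proposed this route, with $C=1$, for reducing directed bisubmodular functions to submodular ones. They showed that an exact submodular extension always exists. They also showed that, over a matroid, it may have to be negative or non-monotone. Since approximation algorithms can tolerate $C>1$, the reach of the reduction depends on how large $C$ must be.

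We determine the worst case exactly, for normalized monotone $f$ and an unbounded number of sites. The optimal factor is (i) $2$ for directed bisubmodular functions; (ii) $k$ for $k$-submodular functions; and (iii) in general, the fractional covering number $\chi$ of the constraint at one site. The upper bound is elementary and gives a monotone $g$. Our contribution is the matching lower bound, which holds even when $g$ need not be monotone.

Our key observation concerns decoding. A submodular function cannot let a light set $Q$ nearly determine each of many independent items. But suppose $Q$ is infeasible, and each item is determined by a different feasible piece of $Q$. If the pieces are labelled at random, no feasible set contains much more than a $1/\chi$ fraction of most pieces. A function defined only on feasible sets can therefore allow decoding just above that fraction. Section 4 expresses the prohibition as a linear inequality, and Section 5 constructs a function that violates it by a factor approaching $\chi$.

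## 2 Preliminaries

An *independence system* $\mathcal I$ on a finite non-empty set $E$ is a family of subsets of $E$ that is closed under taking subsets. We assume it contains all singletons, and call its members *feasible*.

**Definition 1 (Power).** The system $\mathcal I^N$ has ground set $[N]\times E$. An element $(u,x)$ has *site* $u$ and *label* $x$. A set is feasible if its labels at each site form a member of $\mathcal I$.

**Definition 2 (Submodularity over $\mathcal I$ [16]).** A function $f:\mathcal I\to\mathbb R$ is *submodular over* $\mathcal I$ if
$$f(S)+f(S')\ge f(S\cup S')+f(S\cap S')\quad\text{whenever }S\cup S'\in\mathcal I.$$
It is *normalized* if $f(\emptyset)=0$, and *monotone* if $f(S)\le f(S')$ whenever $S\subseteq S'\in\mathcal I$.

As usual, it suffices to check submodularity on quadruples $S$, $S+e$, $S+e'$, $S+e+e'$.

**Definition 3 (Embedding).** A *$C$-embedding* of $f$ is a non-negative submodular function $g$, defined on all subsets of the ground set, that satisfies (1).

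**Definition 4 (Fractional covering number).** $\chi(\mathcal I)$ is the minimum of $\sum_{I\in\mathcal I}y_I$ over weights $y\ge0$ with $\sum_{I\ni x}y_I\ge1$ for all $x\in E$.

Since $\mathcal I$ is closed under subsets, the covering constraints can be made tight. Also $\chi(\mathcal I^N)=\chi(\mathcal I)$, by using the same cover at every site. Linear programming duality gives a rational probability distribution $\mu$ on $E$ with

$$\mu(I)\le 1/\chi(\mathcal I)\quad\text{for all }I\in\mathcal I. \tag{2}$$

Let $\mathcal I$ allow at most one of $k\ge2$ labels, so that $\chi=k$. The monotone functions that are submodular over $\mathcal I^N$ are then exactly the monotone $k$-submodular functions ([1] for $k=2$, and [17, Theorem 7] in general). For $k=2$ these are the monotone *directed bisubmodular* functions of [16]. The *simple bisubmodular* functions are those that are submodular on all subsets of $[N]\times[2]$.

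## 3 Embedding into a Submodular Function

### 3.1 Decoupling

The upper bound is the standard fractional subadditivity argument.

**Proposition 1.** *Every normalized monotone $f$ that is submodular over $\mathcal I$ has a monotone $\chi(\mathcal I)$-embedding.*

*Proof.* Take an optimal cover $y$ with tight constraints, and put $g(S)=\sum_I y_I f(S\cap I)$. Each term is monotone and submodular on all sets. Let $S$ be feasible. Monotonicity gives $g(S)\le\chi f(S)$. Order $S$, and let $\Delta_e$ be the marginal value of $e$ given its predecessors. Submodularity gives $f(S\cap I)\ge\sum_{e\in S\cap I}\Delta_e$. Hence $g(S)\ge\sum_{e\in S}\Delta_e=f(S)$. □

### 3.2 Decoupling Is Optimal

**Theorem 1.** *Let $\mathcal I$ be an independence system and $\varepsilon>0$. For all sufficiently large $N$ there is a normalized monotone function, submodular over $\mathcal I^N$, that has no $C$-embedding with $C\le\chi(\mathcal I)-\varepsilon$. This holds even if (1) is required only for sets with at most one label per site.*

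**Corollary 1.** *For each $k\ge2$, the least $C$ for which all normalized monotone $k$-submodular functions have a $C$-embedding is $k$. In particular, the optimal factor for approximating normalized monotone directed bisubmodular functions by non-negative simple ones is $2$.*

**Corollary 2.** *For a class of independence systems closed under direct sums, the optimal factor for normalized monotone functions is the supremum of $\chi$ over the class.*

For a matroid, $\chi=\max_{\emptyset\ne X\subseteq E}|X|/\operatorname{rank}(X)$, by Edmonds' description of the matroid polytope [7]. The optimal factor is thus $k/t$ for shared sites with $t$ of $k$ types, and $3$ for forests in simple planar graphs.

Sections 4 and 5 prove Theorem 1. The case $\chi=1$ is trivial, so assume $\chi>1$.

## 4 An Inequality for Submodular Functions

### 4.1 Parameters

Let $\kappa=|E|$. Fix $\delta>0$ so small that $1/\chi+3\delta<1$ and $(1/\chi+10\delta)^{-1}>\chi-\varepsilon$. Put
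$$\theta=\frac1\chi+3\delta,\qquad \rho=\frac{\delta^2}2,\qquad \Lambda=\frac{4\kappa}{\delta^4},\qquad s=\lceil1/\delta\rceil.$$
Choose an integer $m>s$ with

$$\frac{s-1}{m-1}\le\frac{\delta\rho}{8\Lambda}, \tag{3}$$

and put
$$d=\lceil m\kappa/\delta\rceil,\qquad \gamma=\frac{\delta^2}{16m\Lambda(1+md)}.$$
These quantities are constants. Finally, let $W$ be a sufficiently large integer, and put
$$n=dW,\qquad \tau=\gamma W,\qquad r=\theta\tau/2.$$
All asymptotic notation refers to $W\to\infty$.

### 4.2 Blocks and Pools

Let $X=[d]\times[W]$, so $|X|=n$. A *point* is a vector $\ell\in X^m$, with coordinates $\ell_j=(p_j,w_j)$. A *line in direction $j$* consists of the $n$ points obtained by varying coordinate $j$ and fixing the others.

Choose $q$ and a map $\lambda:[q]\to E$ that sends the uniform distribution to the distribution $\mu$ of (2). Let $\Omega$ be the set of all pairs $(a,c)$ of maps
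$$a:[m]\times[d]\to[W],\qquad c:[d]^m\to[q].$$
We regard $\Omega$ as a set of sites and put $U=\Omega\times E$. Each element has *mass* $\omega=W^m/|\Omega|\le1$, and we write $\|Y\|=\omega|Y|$.

The *block* of a point $\ell$ is
$$A_\ell=\bigl\{((a,c),x):\ a(j,p_j)=w_j\text{ for all }j,\ \ x=\lambda(c(p_1,\dots,p_m))\bigr\}.$$
It has mass $1$ and at most one label per site. The *pool* of a line $L$ is $P_L=\bigcup_{\ell\in L}A_\ell$.

**Lemma 1.**

1. *If $\ell$ and $\ell'$ differ in $h$ coordinates, then $\|A_\ell\cap A_{\ell'}\|\le W^{-h}$.*
2. *If $\ell\notin L$, then $\|A_\ell\cap P_L\|\le1/W$.*
3. *All pools have the same mass $\sigma\le\kappa W$, and $\|P_L\cap P_{L'}\|\le\kappa$ for $L\ne L'$.*

*Proof.* Prescribing $v$ entries of $a$ and taking one label per site gives mass $W^{m-v}$. A block prescribes $m$ entries and has one label per site. A pool prescribes $m-1$ entries and has at most $\kappa$ labels per site. Unless they are empty, the three intersections prescribe at least $m+h$, $m+1$ and $m$ entries, respectively. Finally, $\|P_L\|$ is $W$ times the expected number of distinct labels in $d$ independent draws from $\mu$. □

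### 4.3 The Inequality

The ground set for Theorem 1 is $V=[m]\times X\times U$. It consists of *copies* $(i,b)$ of $U$, which have disjoint sites. The copies with first index $i$ form the *layer* $V_i$. For $Y\subseteq V$, let $Y^{i,b}\subseteq U$ be its part in copy $(i,b)$. Every element still has mass $\omega$.

For a point $\ell$, put
$$G_\ell^i=\{(i,\ell_i)\}\times A_\ell,\qquad G_\ell=\bigcup_{i=1}^m G_\ell^i.$$
For a line $L$ in direction $j$, put
$$B_L=\bigcup_{\ell\in L}G_\ell^j,\qquad Q_L=\bigcup_{\ell\in L}\bigl(G_\ell\setminus G_\ell^j\bigr).$$
The sets $G_\ell$ and $B_L$ have at most one label per site, and have masses $m$ and $n$. The set $Q_L$ consists of one pool in each layer $i\ne j$, so

$$\|Q_L\|\le m\kappa W\le\delta n. \tag{4}$$

Write $\mathbb E_\ell$ for the average over points, and $\mathbb E_{L\parallel j}$ for the average over lines in direction $j$.

**Lemma 2.** *Every non-negative submodular $g:2^V\to\mathbb R$ satisfies*

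$$\sum_{j=1}^m\Bigl(\mathbb E_{L\parallel j}\bigl[g(B_L)-g(Q_L)\bigr]-\frac{g(V_j)}n\Bigr)\le n\,\mathbb E_\ell\, g(G_\ell). \tag{5}$$

*Proof.* Let $L$ have direction $j$. Since $G_\ell\setminus G_\ell^j\subseteq Q_L$ for $\ell\in L$, diminishing returns gives

$$g(B_L\cup Q_L)\le g(Q_L)+\sum_{\ell\in L}\bigl[g(G_\ell)-g(G_\ell\setminus G_\ell^j)\bigr]. \tag{6}$$

Next, identify $X$ with $\mathbb Z_n$, and let $L_t$ be the translate of $L$ by $(t,\dots,t)$. The $n$ sets $Q_{L_t}$ lie in different copies, so they are pairwise disjoint. They also avoid $V_j$, which contains every $B_{L_t}$. Submodularity and non-negativity give
$$\begin{aligned}
\sum_t\bigl[g(B_{L_t}\cup Q_{L_t})-g(B_{L_t})\bigr]
&\ge\sum_t\bigl[g(V_j\cup Q_{L_t})-g(V_j)\bigr]\\
&\ge g\Bigl(V_j\cup\bigcup_tQ_{L_t}\Bigr)-g(V_j)\ \ge\ -g(V_j).
\end{aligned}$$
Average over $L$ and combine with (6). The $j$th term on the left of (5) is then at most $n\,\mathbb E_\ell[g(G_\ell)-g(G_\ell\setminus G_\ell^j)]$. Finally,
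$$\sum_j\bigl[g(G_\ell)-g(G_\ell\setminus G_\ell^j)\bigr]\le g(G_\ell)-g(\emptyset)\le g(G_\ell),$$
because the $j$th bracket is at most the marginal value of $G_\ell^j$ given $G_\ell^1,\dots,G_\ell^{j-1}$. □

## 5 A Function That Violates the Inequality

We want $f(B_L)=n$ and $f(G_\ell)\approx m/\chi$. We start from the mass of a set and subtract a discount for whatever it holds of a block beyond mass $\theta$. The difficulty is that blocks overlap, so an element may be discounted several times, which destroys monotonicity. We arrange that this is rare, and then repair it.

### 5.1 Dense Points and Lines

A set is *small* if its mass is at most $W^{5/4}$. A set $Z\subseteq U$ is *$\eta$-thin* if $\|Z\cap P_L\|\le\eta W$ for every line $L$. Given $Y\subseteq U$:

- a point $\ell$ is *dense* if $\|Y\cap A_\ell\|\ge\theta-\delta$;
- a line $L$ is *dense* if $\|Y\cap P_L\|\ge r/2$.

Let $\mathcal D$ and $\mathcal H$ be the sets of dense points and dense lines.

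**Lemma 3.** *Let $Y\subseteq U$ be small.*

1. *$|\mathcal D|\le2(1+md)\|Y\|/\delta^2$ and $|\mathcal H|=O(\|Y\|/W)$.*
2. *If $Y$ is the union of a feasible set and a $\rho$-thin set, then every line satisfies $|\mathcal D\cap L|\le\Lambda\min\{W,\|Y\cap P_L\|\}$.*

Part 2 is the only place where (2) is used. Lemmas 3 to 5 are proved in the Appendix.

### 5.2 Discounts

A *key* $z$ assigns values in $X$ to a set $T(z)\subseteq[m]$ of $s$ coordinates. Let $\Gamma_z$ be the set of points that agree with $z$. Given $Y$, the key $z$ *covers* an element $e\in U$ if $e\in A_\ell$ for a dense point $\ell\in\Gamma_z$, or $e\in P_L$ for a dense line $L\subseteq\Gamma_z$.

Each key discounts all the blocks in $\Gamma_z$, but discounts no element more than once.

**Lemma 4.** *For each key $z$ there is a function $\nu_z:2^U\to\mathbb R$ such that:*

1. *$\nu_z$ is monotone, $0\le\nu_z(Y)\le\|Y\|$, and $\nu_z(A_\ell)\ge1-\theta$ for all $\ell\in\Gamma_z$.*
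2. *$\nu_z$ is supermodular on the subsets of any small set.*
3. *For small $Y$ and $e\in Y$, the difference $\nu_z(Y)-\nu_z(Y-e)$ is at most $\omega$, and is zero unless $z$ covers $e$.*

Let $R=\binom{m-1}{s-1}$ and $x_+=\max\{x,0\}$. For $Y\subseteq V$, define

$$F(Y)=(1+\delta)\|Y\|-\frac1R\sum_z\Bigl(\sum_{i\in T(z)}\nu_z(Y^{i,z_i})-2\Bigr)_+. \tag{7}$$

A convex non-decreasing function of a monotone supermodular function is supermodular. Hence $F$ is submodular on the subsets of any small set. The offset $2$ cancels the discount on $B_L$, which meets one layer, and barely affects the discount on $G_\ell$, which meets all layers.

Fix a copy $(i,b)$ and a set $Y\subseteq U$. Call $e\in U$ *exceptional* if it is covered by at least $(1+\delta)R$ keys $z$ with $i\in T(z)$ and $z_i=b$. By Lemma 4(3), for a small $Y\subseteq V$ and an element $e\in Y$ in copy $(i,b)$,

$$F(Y)\le F(Y-e)\quad\Longrightarrow\quad e\text{ is exceptional for }Y^{i,b}. \tag{8}$$

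Exceptional elements are rare. Blocks overlap heavily only along lines, and by (3) most keys do not distinguish the points of a given line.

**Lemma 5.** *Let $Y\subseteq U$ be small, and the union of a feasible set and a $\rho$-thin set. In any copy, the exceptional elements for $Y$ form a $(\rho/2)$-thin set of mass at most $\|Y\|/2$.*

### 5.3 Restoring Monotonicity

The usual repair is to minimize $F$ over all supersets. We minimize only over nearby supersets, and use Lemma 5 to show that the minimizers stay well inside the allowed region.

**Lemma 6.** *There is a normalized monotone function $f$, submodular over the feasible subsets of $V$, such that*
$$f(S)\le n,\qquad f(\{e\})\le2\omega,\qquad f(B_L)=n,\qquad f(G_\ell)\le(1/\chi+7\delta)m$$
*for all feasible sets $S$, elements $e$, lines $L$ and points $\ell$.*

*Proof.* Let $M=W^{5/4}/4$, and let $S$ be feasible with $\|S\|\le M$. Call $Y\supseteq S$ *admissible for $S$* if $Y$ is small and $Y\setminus S$ is $\rho$-thin in every copy. Put
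$$h(S)=\min\{F(Y):Y\text{ is admissible for }S\}.$$
Let $Y$ be a minimizer. For $e\in Y\setminus S$, the set $Y-e$ is also admissible, so $e$ is exceptional by (8). Lemma 5 then gives, in every copy,

$$(Y\setminus S)^{i,b}\text{ is }(\rho/2)\text{-thin},\qquad \|Y^{i,b}\|\le2\|S^{i,b}\|. \tag{9}$$

In particular $h(\emptyset)=F(\emptyset)=0$.

*Monotonicity.* By (9), and since $\omega\le\rho W/2$, a minimizer for $S+e$ is admissible for $S$. So $h(S)\le h(S+e)$.

*Submodularity.* Let $S\cup S'$ be feasible with mass at most $M$, and let $Y,Y'$ be minimizers for $S,S'$. By (9), $Y\cup Y'$ is small. Both $(Y\cup Y')\setminus(S\cup S')$ and $(Y\cap Y')\setminus(S\cap S')$ lie in $(Y\setminus S)\cup(Y'\setminus S')$, which is $\rho$-thin in every copy. Therefore
$$h(S)+h(S')\ge F(Y\cup Y')+F(Y\cap Y')\ge h(S\cup S')+h(S\cap S').$$

*Truncation.* For feasible $S$, define
$$f(S)=\begin{cases}\min\{h(S)+\delta\|S\|,\ n\}&\text{if }\|S\|\le M,\\ n&\text{otherwise.}\end{cases}$$
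On sets of mass at most $M$, this is a truncation of a monotone submodular function, so it is monotone and submodular. Since $h\ge0$ and $\delta(M-2)\ge n$, it equals $n$ on every feasible set of mass above $M-2$. If $S+e+e'$ has mass above $M$, all four sets of its quadruple therefore have value $n$. So $f$ is monotone and submodular over all feasible sets.

*Values.* Since $h(S)\le F(S)$, we have $f(\{e\})\le(1+2\delta)\omega\le2\omega$.

By (9), a minimizer $Y$ for $B_L$ lies in one layer and has mass at most $2$ in each copy. Every positive part in (7) then vanishes. Thus $h(B_L)\ge\|Y\|\ge n$, and $f(B_L)=n$.

A point $\ell$ agrees with $\binom ms=mR/s$ keys. For $Y=G_\ell$, each of them contributes at least $s(1-\theta)-2$ to the sum in (7). Hence
$$f(G_\ell)\le(1+2\delta)m-m(1-\theta)+2m/s\le(\theta+4\delta)m=(1/\chi+7\delta)m.\qquad\square$$

### 5.4 Proof of Theorem 1

Let $f$ be given by Lemma 6. Suppose that a non-negative submodular $g$ satisfies (1) on all sets with at most one label per site. Such a $g$ is subadditive. Splitting $Q_L$ into singletons and using (4) gives $g(Q_L)\le2C\delta n$. Splitting $V_j$ by label gives $g(V_j)\le C\kappa n$. Substituting into (5),
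$$m(n-2C\delta n-C\kappa)\le Cnm(1/\chi+7\delta).$$
Since $\kappa/n\le\delta$, this yields
$$C\ge(1/\chi+10\delta)^{-1}>\chi-\varepsilon.$$
This proves the theorem for $N=mn|\Omega|$. For larger $N$, add sites that $f$ ignores. □

## 6 Related Work

Singh et al. [16] gave a three-element example, over a uniform matroid, with no monotone submodular extension. Chaudhury et al. [4, Appendix B] gave a monotone bisubmodular example on two sites. Seshadhri and Vondrák [15] studied extension from arbitrary families of sets, and Bhaskar and Kumar [3] studied its multiplicative version as a computational problem. Devanur et al. [6] considered the approximation of submodular functions by simpler classes. To our knowledge, the optimal factor in Corollary 1 had not been determined for any $k\ge2$.

The $k$-submodular functions were named by Huber and Kolmogorov [12], and they can be maximized without an embedding [17]. In the monotone case, Iwata et al. [13] obtain the ratio $k/(2k-1)$, which Chen [5] shows to be optimal in the value oracle model. By Corollary 1, the worst-case guarantee $\alpha/C$ supplied by (1) cannot exceed $1/k$, even if $g$ is maximized exactly.

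Fritz and Chaves [9] treat monotone extension as a marginal problem for polymatroids and relate it to entropic Bell inequalities. Inequality (5) is of that kind, and its decoding interpretation is inspired by information causality [14].

The proofs also use several known ideas. The last step of Lemma 2 is Han's inequality [10], and its use of non-negativity is in the style of Feige et al. [8]. Lemma 3 uses the Johnson bound. Lemma 4 follows Hrushovski's predimension method [11]. Prescribing low values on nearly disjoint sets and then truncating is the approach of Balcan and Harvey [2].

## 7 Conclusions

For normalized monotone objectives on many sites, the cost of reducing submodularity on feasible sets to ordinary submodularity is exactly the fractional covering number. In the worst case, no embedding of a bisubmodular function improves on treating its two arguments separately.

Two questions remain. (i) Our examples need a very large number of sites, and we do not determine the optimal factor for a given $N$. (ii) Our functions are abstract, and we do not know whether the same factor is needed for objectives that are entropies on each feasible set.

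## Appendix

**Proof of Lemma 3.** We use the Johnson bound in the following form. Suppose $t$ sets $K_1,\dots,K_t$ satisfy $\|Y\cap K_i\|\ge\alpha$ and $\sum_{i'}\|K_i\cap K_{i'}\|\le\xi+\zeta t$ for each $i$. Cauchy–Schwarz, applied to the sum of their indicators, gives $(t\alpha)^2\le\|Y\|\,t(\xi+\zeta t)$. Hence

$$\zeta\|Y\|\le\alpha^2/2\quad\Longrightarrow\quad t\le2\xi\|Y\|/\alpha^2. \tag{10}$$

For part 1, note that a point is collinear with fewer than $mn$ others. By Lemma 1, we may apply (10) to the blocks of dense points with $(\alpha,\xi,\zeta)=(\delta,1+md,W^{-2})$. We may apply it to the pools of dense lines with $(r/2,\kappa W,\kappa)$. This gives both bounds.

For part 2, fix a line $L$ in direction $j$. Let $Z$ be any set with $\|Z\cap P_L\|\le\rho W$. Applying (10) to $Z\cap P_L$ with $(\delta,1,1/W)$ gives

$$\bigl|\{\ell\in L:\|Z\cap A_\ell\|\ge\delta\}\bigr|\le2\|Z\cap P_L\|/\delta^2\le W. \tag{11}$$

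Now let $S$ be feasible, and suppose that $t$ points of $L$ satisfy $\|S\cap A_\ell\|\ge1/\chi+\delta$. Choose a site $u=(a,c)$ uniformly among those that have the $m-1$ entries prescribed by $L$. For $p\in[d]$, let $x_p=\lambda(c(p_1,\dots,p_m))$, where $p_j=p$ and the other positions are those of $L$. These labels are independent with law $\mu$, and are independent of $a$.

Let $J$ be the set of $p$ for which $(p,a(j,p))$ is the $j$th coordinate of one of the $t$ points. Then $\mathbb E|J|=t/W$. Writing $S_u\in\mathcal I$ for the labels of $S$ at $u$, we have
$$t(1/\chi+\delta)\le W\,\mathbb E\bigl|\{p\in J:x_p\in S_u\}\bigr|.$$
Let $k_x$ be the number of $p\in J$ with $x_p=x$. By (2), the count on the right is at most
$$|J|/\chi+\sum_{x\in E}\bigl|k_x-|J|\mu(x)\bigr|.$$
Given $a$, the sum has expectation at most $\sum_x\sqrt{|J|\mu(x)}\le\sqrt{\kappa|J|}$. Jensen's inequality now gives $t\delta\le\sqrt{\kappa tW}$, so $t\le\kappa W/\delta^2$.

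Let $Y=S\cup Z$ with $Z$ a $\rho$-thin set. A dense point satisfies $\|S\cap A_\ell\|\ge1/\chi+\delta$ or $\|Z\cap A_\ell\|\ge\delta$. Thus $|\mathcal D\cap L|\le2\kappa W/\delta^2=\Lambda\rho W$. This proves part 2 when $\|Y\cap P_L\|\ge\rho W$. Otherwise, apply (11) to $Y$ itself. □

**Proof of Lemma 4.** For a set $\Pi\subseteq\Gamma_z$ of points, let $A(\Pi)=\bigcup_{\ell\in\Pi}A_\ell$. Call a line *full* if it is contained in $\Pi$, and let $t(\Pi)$ be the number of full lines. Call $\Pi$ *closed* if every line that is not full has fewer than $\tau$ points in $\Pi$. With $\beta=r+(1-\theta)n-\sigma$, define
$$\operatorname{cost}(\Pi,Y)=\|Y\cup A(\Pi)\|-(1-\theta)|\Pi|+\beta\,t(\Pi).$$
Let $\psi(Y)$ be the minimum cost over closed $\Pi\subseteq\Gamma_z$ with $|\Pi|\le W^{3/2}$, and put $\nu_z(Y)=\|Y\|-\psi(Y)$.

*Step 1: in a minimizer $\Pi$ for $Y$, every point on no full line is dense.* Deleting such a point $\ell$ leaves a closed set. Minimality therefore gives $\|A_\ell\cap(Y\cup A(\Pi-\ell))\|\ge\theta$. Fewer than $m\tau$ points of $\Pi$ are collinear with $\ell$, so Lemma 1 gives
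$$\|A_\ell\cap A(\Pi-\ell)\|\le m\gamma+W^{-1/2}\le\delta.$$
Hence $\ell$ is dense.

*Step 2: in a minimizer, every full line $L$ is dense.* We have $t(\Pi)\le m|\Pi|/n=O(\sqrt W)$. Obtain $\Pi'$ by deleting the points of $L$ that lie on no other full line. Fewer than $t(\Pi)<\tau$ points of $L$ remain, so $\Pi'$ is closed and $t(\Pi')=t(\Pi)-1$. By Lemma 1,
$$\|A(\Pi')\cap P_L\|\le t(\Pi)+|\Pi|/W=O(\sqrt W).$$
Consequently
$$\begin{aligned}
0\le\operatorname{cost}(\Pi',Y)-\operatorname{cost}(\Pi,Y)
&\le-\sigma+\|Y\cap P_L\|+O(\sqrt W)+(1-\theta)n-\beta\\
&=\|Y\cap P_L\|-r+O(\sqrt W).
\end{aligned}$$
Since $r=\Theta(W)$, the line is dense.

*Step 3: parts 1 and 3.* No point or line is dense for $Y=\emptyset$, so its minimizer is empty and $\psi(\emptyset)=0$. Adding an element raises each cost by $0$ or $\omega$. All marginals of $\psi$ and $\nu_z$ therefore lie in $[0,\omega]$. Taking $\Pi=\{\ell\}$ gives $\psi(A_\ell)\le\theta$ for $\ell\in\Gamma_z$. This proves part 1.

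Suppose $z$ does not cover $e\in Y$. By Steps 1 and 2, $e\notin A(\Pi)$ for a minimizer $\Pi$ for $Y$. Then $\psi(Y-e)\le\psi(Y)-\omega$, which proves part 3.

*Step 4: part 2.* Let $Y,Y'$ be small, with minimizers $\Pi,\Pi'$. By Steps 1 and 2 and Lemma 3(1), each minimizer has $O(W^{5/4})$ points. The set $\Pi\cap\Pi'$ is closed. Since $2\tau<n$, a line is full in $\Pi\cup\Pi'$ only if it is full in $\Pi$ or $\Pi'$. The last two terms of the cost are therefore modular on this pair, and
$$\operatorname{cost}(\Pi,Y)+\operatorname{cost}(\Pi',Y')\ge\operatorname{cost}(\Pi\cup\Pi',Y\cup Y')+\operatorname{cost}(\Pi\cap\Pi',Y\cap Y').$$
It remains to enlarge $\Pi\cup\Pi'$ to a closed set of the allowed size without raising its cost.

While some non-full line has at least $\tau$ points in the current set, add all its points. Such a line lies in $\Gamma_z$, since any other line meets $\Gamma_z$ at most once. Let $K$ be the number of lines with at least $\tau/2$ points in $\Pi\cup\Pi'$. Then
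$$K\le2m|\Pi\cup\Pi'|/\tau=O(W^{1/4})<\tau/2.$$
Filling one line adds at most one point to any other. By induction, only these $K$ lines are ever filled, so the final set has $O(W^{5/4})$ points. Moreover, a line that was not full initially, and has not been filled, has fewer than $2\tau+K<3\tau<n$ points. Each filling thus raises the number of full lines by exactly one.

Suppose a line has $v\in[\tau,3\tau]$ points when it is filled. Their blocks already cover mass at least $v-v^2/(2W)$ of its pool. Using $3\gamma\le\theta$, the cost changes by at most
$$\Bigl(\sigma-v+\frac{v^2}{2W}\Bigr)-(1-\theta)(n-v)+\beta=r-\theta v+\frac{v^2}{2W}\le r-\frac{\theta v}2\le0.$$
So $\psi$ is submodular, and $\nu_z$ is supermodular, on the subsets of any small set. □

**Proof of Lemma 5.** Fix the copy $(i,b)$, and let $Z^*$ be the set of exceptional elements. There are $R$ possible coordinate sets $T\ni i$.

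*Thinness.* Let $L$ be a line in direction $j$. Set aside the elements of $P_L$ that lie in the block of a dense point off $L$, or in the pool of a dense line other than $L$. By Lemmas 1 and 3, their mass is at most $|\mathcal D|/W+\kappa|\mathcal H|=O(W^{1/4})$.

For any other $e\in P_L$, let $\deg(e)$ be the number of dense points of $L$ whose blocks contain $e$. For each $T\ni i$, count the keys that cover $e$ and have $T(z)=T$ and $z_i=b$:

- If $j\notin T$, there is at most one, since all points of $L$ agree on $T$.
- If $j=i$, there is at most one, since only one point of $L$ has $i$th coordinate $b$.
- Otherwise there are at most $\deg(e)$. This case accounts for at most a fraction $(s-1)/(m-1)$ of the sets $T$.

By (3), an exceptional $e$ therefore has $\deg(e)\ge8\Lambda/\rho$. Each block has mass $1$, so $\omega\sum_e\deg(e)\le|\mathcal D\cap L|$. Markov's inequality and Lemma 3(2) give

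$$\|Z^*\cap P_L\|\le\frac\rho8\min\{W,\|Y\cap P_L\|\}+O(W^{1/4}). \tag{12}$$

This is at most $\rho W/2$.

*Total mass.* For a dense line, $\|Y\cap P_L\|=\Omega(W)$, so (12) is at most $\|Y\cap P_L\|/8$. By Lemmas 1 and 3,
$$\sum_{L\in\mathcal H}\|Y\cap P_L\|\le\|Y\|+\kappa|\mathcal H|^2\le2\|Y\|.$$
The exceptional elements in pools of dense lines thus have mass at most $\|Y\|/4$.

Any other exceptional element is covered by two keys with the same coordinate set. It therefore lies in the blocks of two distinct dense points that share no dense line. By Lemma 3(2), a line that is not dense has at most $\Lambda r/2\le\Lambda\gamma W$ dense points. By Lemmas 1(1) and 3(1), the mass of these elements is at most
$$|\mathcal D|\Bigl(m\Lambda\gamma+\frac{|\mathcal D|}{W^2}\Bigr)\le\Bigl(\frac18+o(1)\Bigr)\|Y\|\le\frac{\|Y\|}4.$$
Adding the two bounds gives $\|Z^*\|\le\|Y\|/2$. □

## References

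[1] K. Ando, S. Fujishige, and T. Naitoh. A characterization of bisubmodular functions. *Discrete Mathematics*, 148, 1996.

[2] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

[3] U. Bhaskar and G. Kumar. Partial function extension with applications to learning and property testing. arXiv:1812.05821, 2018.

[4] B. R. Chaudhury, J. Garg, E. Sharma, and J. Song. Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

[5] S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

[6] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[8] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. In *FOCS*, 2007.

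[9] T. Fritz and R. Chaves. Entropic inequalities and marginal problems. *IEEE Transactions on Information Theory*, 59, 2013.

[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[11] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

[12] A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. In *ISCO*, 2012.

[13] S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, 2016.

[14] M. Pawłowski, T. Paterek, D. Kaszlikowski, V. Scarani, A. Winter, and M. Żukowski. Information causality as a physical principle. *Nature*, 461, 2009.

[15] C. Seshadhri and J. Vondrák. Is submodularity testable? In *ICS*, 2011.

[16] A. P. Singh, A. Guillory, and J. Bilmes. On bisubmodular maximization. In *AISTATS*, 2012.

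[17] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. arXiv:1409.1399, 2014.
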